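# Auditing a "Data Monkey": When Can Extrapolation from Partial Statistics Be Undone?

Claude

*Autonomous unpublished manuscript*

**Abstract**

In Spiegler's (2017) model, an analyst merges overlapping datasets by iterated imputation and reports a single distribution. I ask whether an auditor who knows the procedure can undo it. Variables are finite-valued and the true distribution has full support. The report always determines the analyst's intermediate drafts, without knowledge of the datasets' weights, if and only if the ordered database satisfies an "intact overlap" property. When every dataset covers two variables, the same property is necessary and sufficient for the raw data to be recoverable under all known weights and all value sets. Such datasets can be put in a recoverable order if and only if their graph is outerplanar. With four datasets, suitable weights and large value sets, the same report can come from data in which an event is almost certain and from data in which it is almost impossible.

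## 1 Introduction

Processed data often outlive their sources. An organization keeps the completed spreadsheet, and loses track of which cells were observed and which were imputed. Whoever later doubts the spreadsheet has to work backward from it.

Spiegler (2017) models the production of such a spreadsheet. His analyst, a "data monkey", receives datasets one at a time and fills in missing values by stochastic conditional imputation, treating earlier imputations as observations. When the datasets arrive in an order that satisfies the running intersection property, the resulting report reproduces every one of them. Otherwise, it can misstate even the statistics that the analyst observed directly.

The users in that model are naive. This paper considers a sophisticated user, whom I call the *auditor*. She knows the procedure, the variables that each dataset covered and the order of arrival, but she sees only the report. Can she recover the raw data? If so, the harm that a data monkey does is a bias, which documentation of his method can cure. If not, he has destroyed information.

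### 1.1 An "Audit" Example

Start from Spiegler's oligopoly story. Let $x_0$ be a product's price and $x_i$ the quantity of producer $i$. The true distribution is $p$. The analyst first merges datasets that cover $(x_0,x_1)$ and $(x_0,x_2)$, and obtains the draft

$$q^2=p(x_0)p(x_1\mid x_0)p(x_2\mid x_0).$$

Now suppose that a trade association supplies a dataset covering $(x_1,x_2)$. The analyst imputes prices for its rows and pools them with the old rows, which get weight $\alpha$. The result is

$$q^3=q^2(x_0\mid x_1,x_2)\,[\alpha q^2(x_1,x_2)+(1-\alpha)p(x_1,x_2)].$$

This distribution can contradict all three datasets, and it can even misstate the distribution of prices. Yet the auditor can undo it. She knows that $q^2$ makes the quantities independent given the price. She also knows that $q^2$ agrees with $q^3$ on the distribution of each quantity, and on the distribution of the price given both quantities. We will see that only one distribution has these properties. It reveals the first two datasets, and if she knows $\alpha$, subtraction reveals the third.

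Suppose that a fourth dataset arrives, covering $(x_0,x_3)$. The new report averages the distorted price distribution with the true one. This looks like a partial correction, but it can make the audit impossible: very different raw data can now generate exactly the same report. Had the fourth dataset arrived before the third, nothing would have been lost.

Reordering is not always a remedy. Consider six datasets, which pair each of three producers' quantities once with the price and once with the wage rate. No order of these datasets guarantees recovery.

### 1.2 Preview of the Main Results

Section 2 defines two standards of success. An ordered database is *recoverable* if the report and the weights always determine the raw data. It is *traceable* if the report alone always determines the analyst's drafts. Traceability implies recoverability.

After two examples in Section 3, Section 4 introduces the *intact overlap property*, a combinatorial condition which says that the analyst never measures again something that he has already distorted. Theorem 1 shows that it characterizes traceability for all ordered databases. Theorem 2 shows that it also characterizes recoverability when each dataset covers two variables. Such datasets can therefore be put in a recoverable order exactly when their graph is outerplanar. By comparison, they can be ordered with a running intersection exactly when their graph is a forest.

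Section 5 shows why Theorem 2 is confined to pairs. In a simple family of databases, none of them traceable, recoverability holds if and only if a central dataset joins at most four earlier sources.

## 2 Extrapolation and Its Inverse

Let $N$ be a finite set of variables. Variable $i$ takes values in a finite set $X_i$ with at least two elements, and $X=\times_{i\in N}X_i$. Throughout, the objective distribution $p\in\Delta(X)$ has full support.

An *ordered database* is a sequence $(S_1,\dots,S_m)$ of sets that cover $N$, none containing another. It is *pairwise* if every $S_k$ has two elements. The *raw data* are the marginals $(p^{S_1},\dots,p^{S_m})$. Let $B_k=S_1\cup\dots\cup S_k$ and $T_k=S_k\cap B_{k-1}$, with $T_1=\varnothing$. The *running intersection property* (RIP) requires each $T_k$, $k\ge2$, to be contained in a single earlier dataset.

Fix weights $\alpha^2,\dots,\alpha^m\in(0,1)$ and write $\beta^k=1-\alpha^k$. Spiegler's iterative extrapolation procedure sets $q^1=p^{S_1}$. Combining its two auxiliary distributions, each later round can be written as

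$$q^k(x_{B_k})=q^{k-1}(x_{B_{k-1}})\;p(x_{S_k-T_k}\mid x_{T_k})\left[\alpha^k+\beta^k\frac{p(x_{T_k})}{q^{k-1}(x_{T_k})}\right].\tag{1}$$

I call $q^1,\dots,q^m$ the *drafts* and $q^m$ the *report*. Formula (1) extends smoothly to weights in $[0,1]$, which I use as limiting cases in proofs. Round $k$ does not change the distribution of the old variables conditional on $x_{T_k}$, and

$$q^k(x_C)=\alpha^kq^{k-1}(x_C)+\beta^kp(x_C)\qquad\text{for } C\subseteq T_k.\tag{2}$$

**Definition 1.** Given the weights, two objective distributions are *twins* if they have different raw data and generate the same report. An ordered database is *recoverable* if it has no twins, for any value sets and any weights.

**Definition 2.** An ordered database is *traceable* if, for any value sets, any two pairs $(\alpha,p)$ and $(\alpha',p')$ that generate the same report also generate the same drafts.

Traceability implies recoverability, because $p^{S_1}=q^1$ and

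$$p(x_{S_k})=q^k(x_{S_k-T_k}\mid x_{T_k})\,\frac{q^k(x_{T_k})-\alpha^kq^{k-1}(x_{T_k})}{\beta^k}.\tag{3}$$

Thus, in a traceable database, recovering a dataset requires knowing only that dataset's own weight.

I rely on a standard fact about log-linear models (Birch (1963), Csiszár (1975)).

**Fact.** *Let $g$ be a positive function on a finite product set, let $\mathcal D$ be a nonempty collection of sets of variables, and fix the marginals of some full-support distribution on these sets. Exactly one distribution of the form $g(x)\prod_{C\in\mathcal D}g_C(x_C)$, with positive $g_C$, has these marginals. It depends analytically on $g$ and on the marginals.*

Let $\mathcal E_k$ be the set of distributions on $X_{B_k}$ that are products of positive functions of $x_{S_1},\dots,x_{S_k}$. By (1), $q^k\in\mathcal E_k$. The report is therefore determined by its marginals on $S_1,\dots,S_m$.

Let $\mathcal M$ be the set of possible raw data. It is convex and open in its affine hull. Let $\Phi_\alpha:\mathcal M\to\mathcal M$ be the rational map that sends raw data to the corresponding marginals of the report. Recoverability means that $\Phi_\alpha$ is always injective.

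## 3 Examples

*Example 3.1: "Dilution"*

Let $A\subseteq N$ be nonempty, and let $\chi=\prod_{i\in A}\chi_i(x_i)$, where each $\chi_i$ is nonzero and sums to zero. Let $p\propto1+\varepsilon\chi$ for small $\varepsilon\neq0$. The marginal of $p$ on any set that does not contain $A$ is uniform. Induction on (1) gives $q^k\propto1+\lambda_k\varepsilon\chi$, where $\lambda_0=0$ and

$$\lambda_k=\begin{cases}\lambda_{k-1}&\text{if }A\not\subseteq S_k,\\ \alpha^k\lambda_{k-1}+\beta^k&\text{if }A\subseteq T_k,\\ 1&\text{otherwise.}\end{cases}$$

Suppose RIP fails in round $k$, and take $A=T_k$. Then $\lambda_m=1-\prod_{j:A\subseteq S_j}\alpha^j$. The report reveals only $\lambda_m\varepsilon$, so it confounds the strength of the correlation with the weights. Outside RIP, then, the auditor needs information about the weights in order to recover the raw data.

The example also shows that when she has it, local recovery is almost always possible.

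**Lemma 1.** *For any weights, the Jacobian of $\Phi_\alpha$ is nonsingular outside a closed null subset of $\mathcal M$.*

**Proof.** If $A$ is contained in a dataset, then $\lambda_m>0$. The corresponding perturbations span the tangent space of $\mathcal M$, and they are eigenvectors of the Jacobian at the uniform distribution. The determinant is therefore a nonzero rational function. ∎

Consequently, for almost all raw data only finitely many alternatives fit the report. By Sard's theorem and Lemma 1, almost every point is mapped to a regular value, and the preimage of a regular value is a discrete semialgebraic set.

*Example 3.2: "Double counting"*

This example illustrates why global recovery can fail, and for simplicity it ignores full support. Take the database $(\{t,u\},\{t,v\},\{u,v\},\{t,y\})$, which is the one in Section 1.1.

Each of $x_t,x_u,x_v$ includes a "tag" that is uniform over 730 values. The tags of $u$ and $v$ always agree. The tag of $t$ matches them with probability $0.1$, and is otherwise uniform over the other values. In addition, $x_t$ and $x_u$ include signs $s_t,s_u\in\{-1,1\}$. The sign $s_u$ is fair and independent of the tags. The two signs are opposite if the tags match, and equal otherwise, so their correlation is $0.8$.

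When the analyst imputes $x_t$ in the third dataset, he treats the two identical tags as independent evidence. His odds for a match are

$$0.1^2:729\,(0.9/729)^2=9:1.$$

In the imputed rows, the signs have correlation $-0.8$. A shift in the mean of $s_u$ can now move the true and the imputed means of $s_t$ in opposite directions. The fourth round averages the two, and the shift can disappear from the report.

## 4 General Analysis

Let $G_k$ be the graph on $B_k$ that links two variables if they appear together in one of $S_1,\dots,S_k$. For $C\subseteq B_{k-1}$, let $\partial_kC$ be the set of $i\in T_k$ that can be reached from $C$ by a path in $G_{k-1}$ that meets $T_k$ only at $i$. Paths of length zero count, so $C\cap T_k\subseteq\partial_kC$. These are the variables through which round $k$ can affect $C$.

**Definition 3.** The collections $\mathcal C_k$ of *intact* sets are defined recursively. The collection $\mathcal C_1$ consists of all subsets of $S_1$. For $k\ge2$, $C\in\mathcal C_k$ if and only if one of the following holds:

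- both $C$ and $\partial_kC$ belong to $\mathcal C_{k-1}$;
- $C\subseteq S_k$ and $T_k\in\mathcal C_{k-1}$.

By induction, $\mathcal C_k$ contains $\varnothing$ and is closed under taking subsets, and each of its members is contained in one of $S_1,\dots,S_k$.

**Definition 4.** An ordered database satisfies the *intact overlap property* (IOP) if $S_j\cap S_k\in\mathcal C_{k-1}$ whenever $j<k$.

As long as RIP holds, every dataset remains intact. Hence RIP is equivalent to the requirement that $T_k=\bigcup_{j<k}(S_j\cap S_k)$ belong to $\mathcal C_{k-1}$ for all $k\ge2$. RIP asks that the *union* of the overlaps be intact, whereas IOP asks this only of each overlap *separately*. In particular, IOP holds whenever the first $m-1$ datasets satisfy RIP, and thus whenever $m\le3$.

**Lemma 2.** *If $C\in\mathcal C_k$, then $q^k(x_C)=p(x_C)$ for all weights and all $p$.*

**Proof.** Use induction on $k$, the case $k=1$ being immediate. If $T_k\in\mathcal C_{k-1}$, the bracket in (1) equals one, so $q^k$ has both $q^{k-1}$ and $p^{S_k}$ as marginals.

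Otherwise, $C$ and $D=\partial_kC$ belong to $\mathcal C_{k-1}$. The set $D$ separates $C-D$ from $T_k-D$ in $G_{k-1}$. Since $q^{k-1}\in\mathcal E_{k-1}$, the conditional $q^{k-1}(x_{C-D}\mid x_{T_k})$ depends on $x_{T_k}$ only through $x_D$. Round $k$ preserves this conditional, and by (2) it preserves the marginal on $D$. Hence it preserves the marginal on $C$. ∎

The following converse is proved in Appendix I.

**Lemma 3.** *Suppose $(S_1,\dots,S_k)$ satisfies IOP. If $C\subseteq B_k$ and $C\notin\mathcal C_k$, then the marginals of $q^k$ and $p$ on $C$ differ for some value sets, weights and $p$.*

### 4.1 The Main Results

**Theorem 1.** *An ordered database is traceable if and only if it satisfies IOP.*

**Proof.** Assume IOP. It suffices to show that $q^k$ determines $q^{k-1}$. By (1), (2) and Lemma 2, the draft $q^{k-1}$ has three properties:

1. It belongs to $\mathcal E_{k-1}$.
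2. It agrees with $q^k$ on the distribution of $x_{B_{k-1}}$ conditional on $x_{T_k}$.
3. It agrees with $q^k$ on the marginal of each overlap $S_j\cap S_k$, $j<k$.

None of these refers to the weights. Suppose $r$ and $r'$ both have them, and let $h=\log(r/r')$. By property 1, $h$ is a sum of functions of $x_{S_j}$, $j<k$. By property 2, $h$ depends only on $x_{T_k}$. Fixing the other variables at arbitrary values, we can therefore write $h$ as a sum of functions of $x_{S_j\cap S_k}$. Property 3 now gives

$$\sum_x(r(x)-r'(x))\log\frac{r(x)}{r'(x)}=0.$$

Every term is nonnegative, and vanishes only if $r(x)=r'(x)$. Hence $r=r'$.

Conversely, let $\ell$ be the first round in which IOP fails, with $C=S_j\cap S_\ell\notin\mathcal C_{\ell-1}$. By Lemma 3, we can choose $(\alpha,p)$ such that $q^{\ell-1}$ and $p$ differ on $C$. By Lemma 1, we can perturb $p$ so that the Jacobian of $\Phi_\alpha$ is also nonsingular there.

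Change $\alpha^\ell$ slightly, leaving the other weights fixed. The implicit function theorem yields $p'$ that generates the original report under the new weights. If the drafts were also the same, (3) would give $p'^{S_j}=p^{S_j}$. Then (2) would hold on $C$ in round $\ell$ with the same three marginals and two different values of $\alpha^\ell$. This is impossible, because $q^{\ell-1}$ and $p$ differ on $C$. ∎

In a pairwise database, the datasets are the links of $G_m$, and IOP takes a simple form. Say that round $k$, with $S_k=\{u,v\}$, *spoils* every variable in a component of $G_{k-1}-\{u,v\}$ that is adjacent to both $u$ and $v$.

**Remark 1.** *A pairwise ordered database satisfies IOP if and only if no variable appears in a dataset after it has been spoiled.*

To see this, note that every overlap has at most one element. Until IOP first fails, the intact singletons are exactly the unspoiled variables seen so far. Indeed, if $|T_k|\le1$, then $T_k$ is intact and nothing is spoiled. If $T_k=\{u,v\}$, then $\{u\}$ and $\{v\}$ are intact but $\{u,v\}$ is not, so $\{t\}$ ceases to be intact exactly when $\partial_k\{t\}=\{u,v\}$.

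Theorem 1 leaves open the possibility that an auditor who knows all the weights can succeed without IOP. For pairwise databases, she has no such guarantee.

**Theorem 2.** *A pairwise ordered database is recoverable if and only if it satisfies IOP. If it violates IOP, then for suitable finite value sets there is a nonempty open set of pairs $(\alpha,p)$ such that $p$ has a twin under $\alpha$.*

Sufficiency follows from Theorem 1. The converse is proved in Appendix II, which embeds the mechanism of Example 3.2 in an arbitrary violating database. The construction uses large value sets, and weights that are close to zero or one in all rounds but one. Because twins arise on an open set, a genericity assumption does not remove them.

The same appendix shows how far apart twins can be.

**Proposition 1.** *Consider the ordered database $(\{t,u\},\{t,v\},\{u,v\},\{t,y\})$. For every $\zeta>0$, there are finite value sets, weights, twins $p,p'$ and a set $E\subset X_u$ such that $p(x_u\in E)>1-\zeta$ and $p'(x_u\in E)<\zeta$.*

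The variable $x_u$ is recorded in two of the four datasets. The analyst knew its distribution exactly, yet his report does not reveal whether $E$ is nearly certain or nearly impossible.

### 4.2 Which Databases Can Be Safely Ordered?

Suppose the analyst can choose the order of his datasets. A graph is *outerplanar* if its nodes can be placed on a line so that there are no links $\{a,c\}$ and $\{b,d\}$ with $a<b<c<d$. This is equivalent to the usual planar definition (Bernhart and Kainen (1979)). A graph is outerplanar if and only if it contains no subdivision of the complete graph $K_4$ or of the complete bipartite graph $K_{2,3}$ (Chartrand and Harary (1967)).

**Corollary 1.** *A collection of two-variable datasets has a recoverable ordering if and only if its graph is outerplanar.*

**Proof.** By Theorem 2, we need to determine when the condition in Remark 1 can be met.

Suppose the graph is outerplanar. Place its nodes on a line as in the definition, and order the links from shortest to longest. Consider $S_k=\{u,v\}$, with $u<v$. Each component of $G_{k-1}-\{u,v\}$ lies entirely inside or entirely outside the interval between $u$ and $v$. An outside component adjacent to both would give a path from $u$ to $v$ that avoids the inside. This path must use another link $\{a,b\}$ with $a\le u$ and $b\ge v$, which is longer and has not yet arrived. Thus only inside nodes are spoiled. All their links are shorter than $\{u,v\}$ and have already arrived.

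Conversely, suppose an ordering satisfies IOP and the graph contains a subdivision $H$ of $K_4$ or $K_{2,3}$. Let $S_k=\{u,v\}$ be the first link to complete a cycle within $H$. The other nodes of this cycle lie in a spoiled component $K$ of $G_{k-1}-\{u,v\}$. No later link touches $K$, so $K$ is also a component of $G_m-\{u,v\}$.

Deleting two adjacent nodes leaves $H$ connected. Hence $K$ contains all other nodes of $H$, and all other links of $H$ arrived before round $k$. But $H$ minus one link still contains a cycle, contradicting the choice of $k$. ∎

The six datasets at the end of Section 1.1 form $K_{2,3}$. Likewise, the six two-way tables of four variables have no recoverable ordering.

## 5 Beyond Pairs

With larger datasets, recoverability can hold without IOP, and it can turn on a numerical threshold. For $d\ge2$, define the *hub database*

$$(\{1,1'\},\dots,\{d,d'\},\{1,\dots,d,z\},\{z,z'\}).$$

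The analyst starts with $d$ disjoint sources. A central dataset joins them and adds a variable $z$, which the last dataset measures again. The set $\{1,\dots,d\}$ is not intact when the central dataset arrives, and so $\{z\}$ never becomes intact. Hence the database is not traceable.

**Theorem 3.** *The hub database is recoverable if and only if $d\le4$. More precisely, given $\alpha=\alpha^{d+1}$, twins exist for some value sets and some $\alpha^{d+2}$ if and only if $\alpha d>4$. In that case, binary variables suffice.*

**Proof.** Write $\beta=1-\alpha$ and $w=(x_1,\dots,x_d)$, and abbreviate $x_z$ to $z$. Define

$$\pi(w)=\prod_{i=1}^dp(x_i),\qquad g(w)=\alpha\pi(w)+\beta p(w),\qquad Q(w,z)=g(w)p(z\mid w).$$

The distributions $g$, $\pi$ and $p$ have the same marginal on each $x_i$, so $Q$ determines $p(w,z)$. By (1), the report is

$$Q(w\mid z)\,\big[\alpha^{d+2}Q(z)+\beta^{d+2}p(z)\big]\;p(x_{z'}\mid z)\prod_ip(x_{i'}\mid x_i).\tag{4}$$

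It reveals each of these factors.

Let $p$ vary along a smooth path, with dots denoting derivatives, and let $a=\dot g/g$. Put $U_i=E_\pi[a\mid x_i]$ and $V_i=E_p[a\mid x_i]$. Then $E_g[a\mid x_i]=\alpha U_i+\beta V_i$ and $\dot\pi=\pi\sum_iE_g[a\mid x_i]$. Since $\beta\dot p=\dot g-\alpha\dot\pi$,

$$\beta\sum_w\dot p(w)a(w)=\operatorname{Var}_ga-\alpha\sum_i\operatorname{Cov}(\alpha U_i+\beta V_i,\,U_i).\tag{5}$$

Neither side changes if a constant is added to $a$.

*Suppose $\alpha d\le4$.* Variance is concave in the distribution, and $\pi$ is a product distribution. Therefore

$$\operatorname{Var}_ga\ge\alpha\operatorname{Var}_\pi a+\beta\operatorname{Var}_pa\ge\alpha\sum_i\operatorname{Var}U_i+\beta\operatorname{Var}_pa.$$

Substitute in (5), complete the square, and use $\operatorname{Var}V_i\le\operatorname{Var}_pa$:

$$\sum_w\dot p\,a\ \ge\ \operatorname{Var}_pa+\alpha\sum_i\big[\operatorname{Var}U_i-\operatorname{Cov}(U_i,V_i)\big]\ \ge\ \Big(1-\frac{\alpha d}4\Big)\operatorname{Var}_pa\ \ge\ 0.$$

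Integrating along the segment between any $p$ and $p'$ gives $\sum_w(p'-p)\log(g'/g)\ge0$. Adding the two conditional Kullback-Leibler divergences between $p(z\mid w)$ and $p'(z\mid w)$, we obtain

$$\sum_{w,z}(p'-p)\log(Q'/Q)\ge0.\tag{6}$$

Now let $p$ and $p'$ generate the same report. By (4), $Q'/Q$ depends only on $z$, and

$$p'(z)-p(z)=-\frac{\alpha^{d+2}}{\beta^{d+2}}\,(Q'(z)-Q(z)).$$

Thus (6) implies $\sum_z(Q'(z)-Q(z))\log(Q'(z)/Q(z))\le0$, which forces $Q'=Q$. The raw data therefore coincide.

*Suppose $\alpha d>4$.* Let all variables take values in $\{0,1\}$, and write $h(w)=p(z=1\mid w)$. Tilt $Q$ to $Q_\lambda\propto Qe^{\lambda z}$. This distribution is generated by

$$p_\lambda(w,z)=\frac{Q_\lambda(w)-\alpha\prod_iQ_\lambda(x_i)}{\beta}\,Q_\lambda(z\mid w),$$

which has full support for small $\lambda$ if $p$ does. At $\lambda=0$, $a$ equals $h$ up to a constant, and the derivative of $p_\lambda(z=1)$ is

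$$\Delta=E_p[h(1-h)]+\sum_w\dot p\,h.$$

Evaluate this expression at the following boundary point. Let $p$ assign probability $\varepsilon$ to $w=(1,\dots,1)$ and $1-\varepsilon$ to $w=(0,\dots,0)$. Let $h$ equal $1$ at the former, $0$ at the latter, and $1/2$ elsewhere. By (5),

$$\Delta=\frac\varepsilon\beta\Big[\beta+\frac{\alpha d}4-\frac{\alpha d}2\Big(\frac\alpha2+\beta\Big)\Big]+O(\varepsilon^2)=\varepsilon\Big(1-\frac{\alpha d}4\Big)+O(\varepsilon^2).$$

This is negative for small $\varepsilon$, and by continuity it is negative at some nearby full-support $p$. For small $\lambda>0$, we then have $Q_\lambda(z=1)>Q(z=1)$ and $p_\lambda(z=1)<p(z=1)$. Some $\alpha^{d+2}\in(0,1)$ therefore equates the brackets in (4). Since $Q_\lambda(w\mid z)=Q(w\mid z)$, making the primed variables independent and uniform yields twins. ∎

Placing the central dataset first would satisfy RIP. Here, the loss of information is entirely due to the order of arrival.

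## 6 Related Literature

The closest work is Spiegler (2017). His results imply recoverability under RIP, where the raw data are marginals of the report. Spiegler (2020) and Eliaz, Spiegler and Weiss (2021) examine how fitting a causal model distorts marginals and correlations. These papers study the passage from data to beliefs. I am not aware of earlier work on inverting the procedure when RIP fails. In the missing-data literature, "recoverability" concerns identifying a population from incomplete records (Mohan and Pearl (2021)). Here the records have been completed, and the pattern of missing cells is no longer visible.

The two terms in (1) are the right and left compositions studied by Jiroušek (1997, 2011). As he observes, repeated left composition is the first cycle of iterative proportional fitting (Deming and Stephan (1940)). That literature asks when a single cycle fits the prescribed marginals; see Coons, Langer and Ruddy (2022). The present question is whether a damped cycle that fails to fit them still determines them.

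The separation argument in Lemma 2 is familiar from the theory of collapsibility (Asmussen and Edwards (1983)), and the uniqueness step in Theorem 1 is the standard one for log-linear models. Appendix II holds pairwise interactions fixed while varying single-variable factors, an idea I borrow from the reparameterization view of belief propagation (Wainwright, Jaakkola and Willsky (2003)). In that setting, Watanabe and Fukumizu (2009) show that the Bethe free energy of a connected binary pairwise model is convex exactly when the graph has at most one cycle. Their map differs from the one studied here, and so does the resulting class of graphs.

## 7 Conclusion

A natural response to data monkeys is to require that they document their methods. Under IOP, this suffices: however distorted the report may be, the raw statistics can be reconstructed from it. For pairwise databases that violate IOP, documentation is no guarantee, and the organization should keep the raw data or mark the imputed cells.

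My definition of recoverability ranges over all weights and all finite value sets. I have not characterized it for prescribed weights, such as those generated by datasets of equal size, or for binary variables. A characterization for datasets that cover more than two variables also remains open. Theorem 3 shows that it would have to distinguish four sources from five.

## Appendix I: Proof of Lemma 3

By continuity, we may use weights in $[0,1]$. Proceed by induction on $k$. The case $k=1$ is vacuous.

*Case 1: $C\subseteq B_{k-1}$ and $C\notin\mathcal C_{k-1}$.* Apply the inductive hypothesis and set $\alpha^k=1$.

*Case 2: $C\not\subseteq B_{k-1}$.* If $C\not\subseteq S_k$, none of the first $k$ datasets contains $C$, and Example 3.1 with $A=C$ gives the result.

If $C\subseteq S_k$, then $T_k\notin\mathcal C_{k-1}$. By induction, $q^{k-1}$ can misstate the probability of some value of $x_{T_k}$. Keep $p^{B_{k-1}}$ fixed, and make some variable in $C-B_{k-1}$ a noisy indicator of this value. With $\alpha^k=1$, that variable's marginal is misstated by $q^k$.

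*Case 3: $C\in\mathcal C_{k-1}$.* Then $D=\partial_kC\notin\mathcal C_{k-1}$. Since $D\subseteq S_k$, IOP implies that no earlier dataset contains $D$. Also $C\not\subseteq T_k$, as otherwise $D=C$.

Choose $c\in C-T_k$, and let $K$ be its component in $G_{k-1}-T_k$. Because $C$ lies within an earlier dataset, every $a\in D$ has a neighbor in $K$. Let $P_a$ be a shortest path from $c$ to $a$ within $K\cup\{a\}$. It has no chords, so each earlier dataset meets it in at most one node or in one link.

For every $a\in D$, give each variable $i$ on $P_a$ a component $s_i^a\in\{-1,1\}$. Also give every variable an independent fair bit. Under a distribution $r$, let the signs along each $P_a$ form a symmetric Markov chain with correlation $1/2$ between neighbors, independently across $a$. For small $\varepsilon>0$, put

$$\chi=\prod_{a\in D}s_a^a,\qquad p=r+\varepsilon\chi/|X|.$$

Set all weights $\alpha^j$ to zero.

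The distributions $p$ and $r$ agree on $S_1,\dots,S_{k-1}$. Induction on (1) shows that for $j<k$, $q^j$ is proportional to the product of the factors $1+\frac12s_i^as_{i'}^a$ over the path links covered so far. Indeed, on each chain, individual signs and previously covered links already have the right marginals, while a newly covered link joins two independent pieces. Hence $q^{k-1}=r^{B_{k-1}}$.

The set $T_k$ meets each $P_a$ only at $a$, so $r$ is uniform on $X_{T_k}$. The bracket in (1) for round $k$ is therefore $1+\varepsilon\chi$. It follows that

$$E_{q^k}\prod_{a\in D}s_c^a=\varepsilon\prod_{a\in D}E_r[s_c^as_a^a]\neq0,$$

whereas the same expectation under $p$ is zero. Thus the marginal of $x_c$ is misstated. ∎

## Appendix II: Constructing Twins

### Proof of Theorem 2

Suppose a pairwise ordered database violates IOP. To *rescale* a positive function at certain variables is to multiply it by positive single-variable functions of them. By the Fact, rescaling achieves any prescribed positive marginals for those variables, and the resulting distribution is unique.

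**Step 1: Locating the violation.** Let $S_\ell=\{t,y\}$ be the first dataset to contain a previously spoiled variable $t$. Let $t$ be first spoiled in round $k<\ell$, with $S_k=\{u,v\}$. Let $K$ be the component of $t$ in $G_{k-1}-\{u,v\}$. Take shortest paths in $G_{k-1}$ from $t$ to $u$ within $K\cup\{u\}$, and from $t$ to $v$ within $K\cup\{v\}$.

Neither path contains a variable spoiled before round $k$. For the endpoints, this follows from the choice of $k$ and $\ell$. Suppose an interior node lay in a component spoiled by an earlier dataset $\{a,b\}$. That component acquires no further links before round $\ell$, so the path enters and leaves it through $a$ and $b$. Then $\{a,b\}$ is a chord of a shortest path, a contradiction.

On the other hand, every cycle of $G_{k-1}$ contains a variable spoiled by the cycle's last link. Therefore the nodes of the two paths, denoted $W$, induce a tree $Y$ in $G_{k-1}$, with $u$ and $v$ as leaves.

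We may assume that the path $P$ from $t$ to $u$ avoids $y$. If $y$ lies on both paths, exchange the names of $t$ and $y$ and shorten the paths accordingly. Otherwise, exchange $u$ and $v$ if necessary.

**Step 2: Coordinates.** Call round $j$ *internal* if $T_j=S_j$, and *expanding* otherwise. Let $\mu=(\mu_i)_{i\in N}$ be a profile of positive single-variable distributions, and let $\theta_j$ be a real function on $X_{S_j}$. Given $(\mu,\theta,\alpha)$, define drafts $q^j$ and tables $\hat p_j$ recursively.

- In an expanding round, $\hat p_j$ is the rescaling of $e^{\theta_j}$ with marginals $\mu_i$, $i\in S_j$. The draft $q^j$ is obtained by applying the procedure to this table.
- In an internal round, $q^j$ is the rescaling of $q^{j-1}e^{\beta^j\theta_j}$ at the variables $i\in S_j$, with marginals $\alpha^jq^{j-1}(x_i)+\beta^j\mu_i(x_i)$. The table is

$$\hat p_j(x_{S_j})=q^{j-1}(x_{S_j})+\frac{q^j(x_{S_j})-q^{j-1}(x_{S_j})}{\beta^j}.$$

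The last numerator vanishes at $\beta^j=0$, so the construction extends analytically to weights in $[0,1]$.

Each table has the single-variable marginals prescribed by $\mu$. Hence $\hat p=(\hat p_j)_j$ lies in the affine hull of $\mathcal M$: its tables are marginals of the signed measure

$$\prod_i\mu_i\cdot\Big[1+\sum_j\Big(\frac{\hat p_j}{\prod_{i\in S_j}\mu_i}-1\Big)\Big].$$

The condition $\hat p\in\mathcal M$ is therefore open in $(\mu,\theta,\alpha)$. When it holds, the $q^j$ are the drafts that (1) generates from $\hat p$.

Conversely, every $(\alpha,p)$ has such coordinates. Let $\mu$ consist of the single-variable marginals of $p$. Set $\theta_j=\log p^{S_j}$ in expanding rounds, and in internal rounds set

$$\theta_j=\frac1{\beta^j}\log\Big[1+\beta^j\Big(\frac{p(x_{S_j})}{q^{j-1}(x_{S_j})}-1\Big)\Big].$$

These coordinates are continuous in $(\alpha,p)$, including at $\beta^j=0$. The two constructions are mutually inverse, up to adding single-variable functions to $\theta_j$, which has no effect. At $\beta^j=0$, this follows by differentiation: $\hat p_j/q^{j-1}(x_{S_j})$ equals $\theta_j$ plus single-variable functions.

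Let $\Gamma(\mu,\theta,\alpha)$ be the profile of single-variable marginals of $q^m$. For fixed $(\theta,\alpha)$, a change in $\mu$ only rescales $q^m$. Thus equal values of $\Gamma$ imply equal reports. It now suffices to find $\theta^*$, weights $\alpha^*$ in $[0,1]$, and $\mu^+\neq\mu^-$ such that:

(i) both $\mu^+$ and $\mu^-$ give tables in $\mathcal M$;

(ii) they give the same report;

(iii) $\partial\Gamma/\partial\mu$ is nonsingular at $\mu^-$.

Indeed, let $p^+$ have the tables given by $\mu^+$. Take any $(\alpha,p)$ near $(\alpha^*,p^+)$, with weights in $(0,1)$ and coordinates $(\mu,\theta)$. The implicit function theorem gives $\mu'$ near $\mu^-$ with $\Gamma(\mu',\theta,\alpha)=\Gamma(\mu,\theta,\alpha)$. Its tables lie in $\mathcal M$, and they are the raw data of a twin of $p$.

**Step 3: A symmetric distribution.** Every variable has a tag $\tau_i\in\{1,\dots,M\}$. Variables on $P$ also have a sign $s_i\in\{-1,1\}$. Define a full-support distribution $\bar p$ as follows.

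- With probability $\varepsilon$, all tags in $W$ are constrained to be equal. With probability $\delta$, there is no constraint. Otherwise, the only constraint is $\tau_u=\tau_v$. Subject to the constraint, the tag profile is uniform.
- Given the tags, the signs form a symmetric Markov chain along $P$, with correlation $\rho=1-\varepsilon$ between neighbors. The exception is the last link $\{u',u\}$, where the correlation is $-\rho$ if $\tau_{u'}=\tau_u$.

Set $\alpha^j=0$ for the links of $Y$ and for $j=k$. Set $\alpha^\ell=1-\beta$, with $\beta$ to be chosen, and set all other weights to one. From now on, extend each draft to $X$ by making unseen variables independent, with marginals $\mu_i$. Let $\bar r$ and $\bar q$ be the drafts of rounds $k-1$ and $k$ under $\bar p$.

The draft $\bar r$ is the Markov distribution on $Y$ with the link marginals of $\bar p$. Along each link, the tag is copied with probability $\varepsilon$ and otherwise redrawn uniformly. Variables outside $W$ are independent. Thus $\bar r(\tau_i=\tau_j)\le\varepsilon+1/M$ for all $i\ne j$.

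The draft $\bar q$ reweights $\bar r$ according to whether $\tau_u=\tau_v$, giving this event probability at least $1-\delta$. Conditional on it, all $L$ links between $u$ and $v$ copy the tag with probability

$$\frac{\varepsilon^L}{\varepsilon^L+(1-\varepsilon^L)/M},$$

which tends to one as $M\to\infty$. The link $\{u',u\}$ is among them, since $u$ is a leaf.

Under both drafts, the distribution of signs given tags is the same as under $\bar p$. Writing $|P|$ for the number of links of $P$,

$$\kappa:=E_{\bar r}[s_ts_u]=\rho^{|P|}\big(1-2\bar r(\tau_{u'}=\tau_u)\big),\qquad \kappa':=E_{\bar q}[s_ts_u]=\rho^{|P|}\big(1-2\bar q(\tau_{u'}=\tau_u)\big).$$

Take $\varepsilon$ and $\delta$ small, and then $M$ large. Then $\kappa<1$ is close to $1$ and $\kappa'$ is close to $-1$, so we may assume

$$\gamma:=\kappa(\kappa-\kappa')>1.9.$$

Let $\theta^*$ be the coordinates of $\bar p$ at $\beta=1/\gamma$. Like $\bar r$ and $\bar q$, they are invariant under reversing all signs, and under applying a common permutation to all tags.

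Hold $\theta^*$ fixed, and let $\mu$ and $\beta$ vary. An expanding dataset that is not a link of $Y$ contains a variable outside $W$, so its $\theta_j^*$ is constant. Hence rounds with weight one leave the extended draft unchanged. The links of $Y$ join independent pieces and preserve all single-variable marginals. The construction therefore reduces to three operations:

(a) $r=q^{k-1}$ is the rescaling of $\bar r$ with marginals $\mu$.

(b) $q=q^k$ is the rescaling of $r\bar q/\bar r$ at $u,v$, with marginals $\mu_u,\mu_v$.

(c) $q^m$ is the rescaling of $qJ$ at $t,y$, with marginals $(1-\beta)q(x_i)+\beta\mu_i(x_i)$.

Here $J=e^{\beta\theta_\ell^*}$, which is constant if round $\ell$ is expanding.

**Step 4: Conditions (i) and (ii).** For $\eta\in(-1,1)$, define

$$q_\eta=\bar q\,(1+\eta s_t),\qquad r_\eta\propto\bar r\,(1+\eta s_t)(1+cs_u),\qquad c=\frac{\eta\kappa'-\eta\kappa}{1-\eta^2\kappa\kappa'}\in(-1,1).$$

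Direct calculation gives

$$E_{r_\eta}s_u=\frac{c+\eta\kappa}{1+c\eta\kappa}=\eta\kappa'=E_{q_\eta}s_u,\qquad E_{r_\eta}s_t=\frac{\eta+c\kappa}{1+c\eta\kappa}=\eta\Big[1-\gamma\frac{1-\eta^2}{1-\kappa^2\eta^2}\Big].$$

Let $\mu(\eta)$ be the single-variable marginals of $r_\eta$. By tag symmetry, each tag is uniform and independent of its variable's sign. Moreover, $v$ and $y$ have no sign. Hence at $\mu(\eta)$, operations (a) and (b) return $r_\eta$ and $q_\eta$. Operation (c) returns

$$q^m\propto\bar qJ\,(1+\varphi(\eta)s_t),\qquad\varphi(\eta)=(1-\beta)\eta+\beta E_{r_\eta}s_t=\eta\Big[1-\beta\gamma\frac{1-\eta^2}{1-\kappa^2\eta^2}\Big].$$

Fix a small $\eta>0$, and complete the definition of $\alpha^*$ by setting

$$\beta=\frac{1-\kappa^2\eta^2}{\gamma(1-\eta^2)}.\tag{7}$$

Then $\varphi(\pm\eta)=0$. These roots are simple, because $\kappa^2<1$. The profiles $\mu^\pm=\mu(\pm\eta)$ are distinct and satisfy (ii). As $\eta\to0$, we have $\beta\to1/\gamma$, and both families of tables converge to the raw data of $\bar p$. Thus (i) holds for small $\eta$.

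**Step 5: Condition (iii).** Let $\dot\mu$ lie in the kernel of $\partial\Gamma/\partial\mu$ at $\mu^-$. The induced derivative of $\log q^m$ is a sum of single-variable functions. It is orthogonal under $q^m$ to every such sum, because the marginals do not move, and so it vanishes.

By (c), $a=\dot q/q$ is then a function of $x_t$ plus a function of $x_y$. By (b), $b=\dot r/r$ differs from $a$ by a function of $x_u$ plus a function of $x_v$.

The kernel is invariant under tag permutations. It is therefore enough to consider two cases: $\dot\mu$ is invariant, or its average over tag permutations is zero.

In the first case, $a$ depends only on $s_t$, so $\dot q$ is tangent to the curve $q_\eta$. Now $q$ determines $\mu$ smoothly, since $r$ is the rescaling of $q\bar r/\bar q$ at $u,v$ that agrees with $q$ on these two marginals. Hence $\dot\mu$ is tangent to the curve $\mu(\eta)$. As the root of $\varphi$ is simple, $\dot\mu=0$.

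In the second case, $b=\sum_ib_i(x_i)$, where $i$ ranges over $\{t,u,v,y\}$ and each $b_i$ averages to zero over $\tau_i$ for each value of the sign. The function $a$ has a similar decomposition. Differentiating the marginal conditions in (b) and (c) gives

$$E_r[b\psi]=E_q[a\psi]\quad\text{if $\psi$ is a function of $x_u$ or of $x_v$,}$$

$$\beta E_r[b\psi]=-(1-\beta)E_q[a\psi]\quad\text{if $\psi$ is a function of $x_t$ or of $x_y$.}$$

If $y=v$, both expectations vanish for functions of $x_v$. Let $e=b_u+b_v$ if $y\ne v$, and $e=b_u$ if $y=v$. Applying the first identity to $b-a$ and the second to $a$,

$$E_r[b^2]=E_q[ae]-\frac{1-\beta}\beta E_q[a^2]\le\frac\beta{4(1-\beta)}E_q[e^2]\le0.3\,E_q[e^2].\tag{8}$$

The last inequality holds for small $\eta$, because $\gamma>1.9$.

Let $\|\cdot\|$ be the $L^2$ norm under the uniform distribution. Under $\bar r$ and $\bar q$, all single-variable marginals are uniform, so $E_{\bar q}[e^2]\le2\sum_i\|b_i\|^2$.

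For $i\ne j$, condition $\bar r$ on the signs and on whether $\tau_i=\tau_j$. By symmetry, the pair of tags is then uniform on the diagonal or uniform off it. On the diagonal, the expectation of $b_ib_j$ is at most $2\|b_i\|\|b_j\|$ in absolute value. Off the diagonal, it is $-1/(M-1)$ times the diagonal value. Hence

$$|E_{\bar r}[b_ib_j]|\le2\Big(\varepsilon+\frac2{M-1}\Big)\|b_i\|\|b_j\|.$$

For small $\varepsilon$ and large $M$, this gives $E_{\bar r}[b^2]\ge0.9\sum_i\|b_i\|^2$.

As $\eta\to0$, the ratios $r/\bar r$ and $q/\bar q$ tend uniformly to one. For small $\eta$, (8) therefore implies $0.8\sum_i\|b_i\|^2\le0.7\sum_i\|b_i\|^2$. Thus $b=0$, and so $\dot\mu=0$. ∎

### Proof of Proposition 1

Use the distributions of Steps 3 and 4, with $W=\{t,u,v\}$, with $P$ the link $\{t,u\}$, and with $x_y$ independent and uniform. This time, fix $\eta$ close to one and $\delta$ small. Let $\varepsilon\to0$ and $M\varepsilon^2\to\infty$. Then $\kappa\to1$ and $\kappa'\to-1+2\delta$. The value of $\beta$ in (7) tends to $1/(2-2\delta)$, so it is an admissible choice of $\beta^4$.

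Since $\eta$ is no longer small, we must verify directly that the tables $r_\eta(x_t,x_u)$, $r_\eta(x_t,x_v)$ and $q_\eta(x_u,x_v)$ come from a full-support distribution. Draw $(x_t,x_u)$ from $r_\eta$. If $\tau_t=\tau_u$, draw $\tau_v$ uniformly. Otherwise, let $\tau_v$ equal $\tau_t$ with probability $A(s_t)$, equal $\tau_u$ with probability $B(s_u)$, and be uniform over the other tags with the remaining probability. By tag symmetry, the tables are matched if

$$A(s)=\frac{r_\eta(s_t=s,\tau_t=\tau_v)-r_\eta(s_t=s,\tau_t=\tau_u)/M}{r_\eta(s_t=s,\tau_t\ne\tau_u)},$$

$$B(s)=\frac{q_\eta(s_u=s,\tau_u=\tau_v)-r_\eta(s_u=s,\tau_t=\tau_u)/M}{r_\eta(s_u=s,\tau_t\ne\tau_u)}.$$

For fixed $\eta$, the ratios $r_\eta/\bar r$ and $q_\eta/\bar q$ are bounded above and away from zero. Hence $A(s)$ is eventually positive and tends to zero. Since $s_u$ has the same distribution under $r_\eta$ and $q_\eta$,

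$$B(s)=q_\eta(\tau_u=\tau_v\mid s_u=s)+o(1),$$

which stays bounded away from zero and one. The construction is thus eventually valid and has full support.

Finally, take a small $\alpha^3>0$ and replace the third table with

$$\frac{q_\eta(x_u,x_v)-\alpha^3r_\eta(x_u,x_v)}{\beta^3}.$$

This preserves single-variable marginals, so by openness the tables remain the raw data of a full-support distribution $p$. Its drafts are $q^2=r_\eta$ and $q^3=q_\eta$. By (7), its report is $\bar q$.

Reversing all signs in $p$ gives a twin, because $\bar q$ is invariant under this operation. The two means of $s_u$ are $\pm\eta\kappa'$, and $|\eta\kappa'|$ can be made arbitrarily close to one. The event $E=\{s_u=-1\}$ has the required probabilities. ∎
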